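\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\TDS}{\textsf{TDS}\xspace}
\newcommand{\DS}{\mathrm{DS}_{\lambda}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{problem}{Problem}
\hideLIPIcs
\nolinenumbers

\title{The Target Discounted-Sum Problem with a Random Target}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Quantitative automata}
\keywords{discounted sum, Markov chains, self-similar sets, absolute continuity}

\begin{document}
\maketitle

\begin{abstract}
A number is \emph{achievable}, for a finite integer alphabet and a rational discount factor $\lambda$, if it is the discounted sum of some infinite word. The \emph{target discounted-sum problem} (\TDS) is to decide whether a given rational is achievable. Its decidability is open. Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi solved a variant in which the word is random.

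We keep the existential quantifier over words and make the \emph{target} random. For every alphabet, every rational $\lambda$ and every $\omega$-regular constraint, we show that it is decidable whether the achievable targets have positive Lebesgue measure, and that this set can be computed up to an error of arbitrarily small measure. Thus \TDS can be solved with any prescribed error probability on a uniformly random real target. When $1/\lambda$ is not an integer, the measure is positive exactly when a computable growth rate $\rho$ exceeds $1/\lambda$. The proof rests on an absolute continuity theorem with computable constants.

We give two applications. For unconstrained instances with $\rho<1/\lambda$ or $\rho>1/\lambda^2$, an algorithm that never errs decides \TDS for all but a polynomially small proportion of rational targets. For rational $\lambda$ with $1/\lambda$ not an integer, the discounted sum of a strongly connected finite Markov chain has a density if its entropy rate exceeds $\log(1/\lambda)$, and is singular otherwise.
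\end{abstract}

\section{Introduction}

\subparagraph*{The target discounted-sum problem}
Fix a finite alphabet $\Sigma\subset\Z$ and a rational $\lambda\in(0,1)$. The discounted sum of a word $d_0d_1\cdots$ over $\Sigma$ is $\DS(d_0d_1\cdots)=\sum_i d_i\lambda^i$. The target discounted-sum problem (\TDS) asks whether a given rational $t$ lies in $\DS(\Sigma^\omega)$. Its constrained form asks whether $t\in\DS(L)$ for a given $\omega$-regular language $L$. Boker, Henzinger and Otop~\cite{BHO} connected these problems to open questions on automata, games and piecewise affine maps.

Two kinds of evidence are easy to check. If $t\notin\DS(\Sigma^\omega)$, a finite search shows it. If an eventually periodic word has sum $t$, that word is a proof. Neither kind helps with the remaining achievable targets. In particular, finite searches bound the measure of $\DS(\Sigma^\omega)$ from above, but they do not tell us whether most of the surviving targets will be discarded later.

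Bertrand et al.~\cite{BGRRV} draw the word from a finite Markov chain and compute the probability that its sum is $t$. They do so by showing that the solutions with infinitely many distinct suffix sums have probability zero. These are exactly the solutions that make \TDS difficult. We study the other way of introducing randomness, in which they cannot be ignored: outside a countable set of targets, \emph{every} solution is of this kind.

\subparagraph*{The random-target problem}
\begin{problem}[Random-Target Discounted-Sum]\label{prob}~\\
{\bf Given:} a finite alphabet $\Sigma\subset\Z$, a rational $\lambda\in(0,1)$, an $\omega$-regular language $L\subseteq\Sigma^\omega$, and a rational $\varepsilon>0$.\\
{\bf Compute:} a finite union of rational intervals whose symmetric difference with $\DS(L)$ has Lebesgue measure less than $\varepsilon$.
\end{problem}

Our main result (\cref{thm:main}) is that \cref{prob} is solvable for all inputs, and that it is decidable whether $\DS(L)$ has positive measure. Hence we can approximate the probability that a target drawn uniformly from a rational interval is achievable. We can also answer \TDS on such a target from finitely many of its digits, with any prescribed probability of error.

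The case where $1/\lambda$ is an integer is handled by automata. Otherwise, let $\rho$ be the exponential growth rate of the number of distinct $n$-step sums. If $\rho<1/\lambda$, the achievable targets form a null set. The automaton of~\cite{BGRRV} shows that $\rho$ is an algebraic integer, so $\rho\ne1/\lambda$. Most of our work concerns the case $\rho>1/\lambda$. There we find a random word whose sum has a density, and we compute that density. Scaled copies of the set on which it is positive exhaust the achievable targets from the inside.

\subparagraph*{Rational targets}
For unconstrained instances with $\rho>1/\lambda^2$ we obtain a third kind of evidence. There is an interval of targets whose achievability has a finite proof, although a positive proportion of the rationals in it have no eventually periodic solution. This yields an algorithm that never errs and, when $\rho<1/\lambda$ or $\rho>1/\lambda^2$, decides all but a polynomially small proportion of rational targets (\cref{thm:rational}). We do not prove this in the range $1/\lambda\le\rho\le1/\lambda^2$, and we do not settle \TDS itself.

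\subparagraph*{Distribution of discounted sums in Markov chains}
Bertrand et al.\ decide whether the discounted sum of a Markov chain has an atom. We determine when it has a density. For a strongly connected chain and non-integer $1/\lambda$, it has one if and only if the entropy rate of the partial sums is strictly larger than $\log(1/\lambda)$ (\cref{thm:markov}).

\subparagraph*{More related work}
The set $\DS(\Sigma^\omega)$ is self-similar, and its measure is a classical subject, already for $\Sigma=\{0,1,3\}$~\cite{KSS}. Solomyak~\cite{Sol} and Shmerkin~\cite{Shm} obtain positive measure and absolute continuity for typical real parameters, which gives no information about a specified rational. Hochman's work~\cite{Hoc} applies to specified algebraic parameters and determines dimension. Varj\'u~\cite{Var}, Kittle~\cite{Kit}, and Kittle and Kogler~\cite{KK} prove absolute continuity for explicit parameters under stronger hypotheses than an entropy rate above $\log(1/\lambda)$. The sufficiency of that condition for self-similar measures is stated as Conjecture~1.3 in~\cite{KK}. This notion of entropy goes back to Garsia~\cite{Gar}.

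The closest work is that of Cheng, Fang, Ma and Zhang~\cite{CFMZ1,CFMZ2}. They prove the sharp entropy criterion for independent \emph{binary} digits, for rational and for non-Salem algebraic $\lambda\in(1/2,1)$, together with sharp $L^r$ thresholds. For such digits and rational $\lambda$, \cref{thm:markov} is theirs. Like us, they combine entropy with a count of the places where rounding breaks a linear recurrence. With two digits and $\lambda>1/2$, however, the achievable targets simply form an interval. \Cref{prob} requires arbitrary alphabets, and bounds that are computable from the input.

Our proof borrows three ideas. Extracting two-point measures from blocks of geometrically growing length comes from~\cite{Var,Kit}. The coupling in \cref{lem:sparse} is in the spirit of Marton's~\cite{Mar}, and its comparison with randomly erased inputs recalls an inequality of Samorodnitsky~\cite{Sam}. The use of the Subspace Theorem to count nonzero digits follows~\cite{CZ,BE}; see~\cite{VY} for the link between such counts and Fourier decay.

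\section{Preliminaries}

\subparagraph*{Discounted sums}
Throughout, $\lambda=p/q$ is in lowest terms, $\beta=1/\lambda$ and $\chi=\log\beta$. Logarithms are natural. Note that $\beta$ is an integer exactly when $p=1$. We apply $\DS$ also to finite words, and to paths through their labels. With $W=1+\max_{d\in\Sigma}|d|/(1-\lambda)$, all sums lie in $[-W,W]$, and $d+\lambda[-W,W]\subseteq[-W,W]$ for $d\in\Sigma$. We write $\Leb$ for Lebesgue measure and $\|x\|$ for the distance from $x$ to $\Z$.

\subparagraph*{Automata}
An $\omega$-regular language is given by a nondeterministic B\"uchi automaton with state set $S$, all of whose states are reachable. A \emph{component} is a strongly connected component that contains an accepting state and a transition. For a strongly connected labelled graph, let $v_n$ be the number of distinct sums of its paths of length $n$. Since $v_{n+m}\le v_nv_m$, the \emph{growth rate} $\rho=\lim v_n^{1/n}$ exists and satisfies $v_n\ge\rho^n$.

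\subparagraph*{Entropy}
For a real random variable $Y$, or its law, put $H(Y;r)=H(\lfloor Y/r\rfloor)$. We write $\KL$ for relative entropy. The following facts are standard.

\begin{proposition}\label{prop:entropy}
Let $Y$ be a bounded random variable, and let $P,Q$ be distributions on a finite set.
\begin{enumerate}
\item If $\E|Y-Y'|\le Cr$ and $r/C\le r'\le Cr$, then $|H(Y;r)-H(Y';r')|$ is bounded by a computable function of $C$.
\item If $Y$ has a density, then $H(Y;r)=(1+o(1))\log(1/r)$ as $r\to0$.
\item A distribution on $M$ points within $\ell^1$-distance $\varepsilon$ of the uniform one has entropy at least $(1-\varepsilon)\log M-\log2$.
\item $\frac12\|Q-P\|_1^2\le\KL(Q\|P)\le\sum_a(Q(a)-P(a))^2/P(a)$.
\item $\E_Q\log g\le\KL(Q\|P)+\log\E_Pg$ for every $g\ge0$.
\end{enumerate}
\end{proposition}

\subparagraph*{Sources}
A \emph{source} consists of a rational discount factor $\lambda$, a finite set $\Gamma$ of letters, a rational distribution $P$ on $\Gamma$ with full support, a \emph{value} map $z\colon\Gamma\to\Q$, and an \emph{observation} map $o$ on $\Gamma$. Let $a_0,a_1,\dots$ be independent with law $P$, and put $\omega=(o(a_i))_{i\ge0}$. For $I\subseteq\N$ let
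\[
X_I=\sum_{i\in I}z(a_i)\lambda^i,\qquad \nu_I=\text{the conditional law of $X_I$ given $\omega$}.
\]
For disjoint $I,I'$, the random measures $\nu_I,\nu_{I'}$ are independent and $\nu_{I\cup I'}=\nu_I*\nu_{I'}$. The \emph{entropy rate} is
\[
h=\lim_n H(X_{[0,n)}\mid\omega)/n=\inf_n H(X_{[0,n)}\mid\omega)/n.
\]
The source is \emph{supercritical} if $h>\chi$. A \emph{margin} is a rational $\varepsilon_0>0$ with $h\ge\chi+\varepsilon_0$. As $X_{[0,n)}$ takes $O(q^n)$ values, a supercritical source has $p\ge2$.

\section{The random-target discounted-sum problem}

\begin{theorem}[Solution of the random-target problem]\label{thm:main}
Given a finite $\Sigma\subset\Z$, a rational $\lambda\in(0,1)$, a B\"uchi automaton for $L\subseteq\Sigma^\omega$ and a rational $\varepsilon>0$, one can
\begin{enumerate}
\item decide whether $\Leb(\DS(L))>0$, and
\item compute a finite union $U$ of rational intervals with $\Leb(U\mathbin{\triangle}\DS(L))<\varepsilon$.
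\end{enumerate}
If $1/\lambda$ is not an integer, then $\Leb(\DS(L))>0$ if and only if some component has growth rate larger than $1/\lambda$.
\end{theorem}

For example, let $\Sigma=\{0,1,3\}$ and $L=\Sigma^\omega$. For every rational $\lambda\in(1/3,1/2)$ the digits are distinct modulo $q$, so $\rho=3$ and the measure is positive.

The proof has two building blocks. Call a set of words or paths of a common length \emph{free} if, for every $m$, distinct sequences of $m$ of them have concatenations with distinct sums.

\begin{theorem}\label{thm:growth}
The growth rate $\rho$ of a strongly connected graph labelled by $\Sigma$ is a computable algebraic integer. For every state $s$ and every real $1\le\gamma<\rho$, there are $N\ge1$ and a free set of more than $\gamma^N$ loops of length $N$ at $s$.
\end{theorem}

\begin{theorem}\label{thm:density}
For a supercritical source, $\nu_\N$ is almost surely absolutely continuous. From the source and a margin, one can compute the density of $X_\N$ to any precision in $L^1$.
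\end{theorem}

We first deduce the main result, and then prove the two building blocks.

\begin{proof}[Proof of \cref{thm:main}]
Suppose that $p=1$. Equality of discounted sums is then an effectively $\omega$-regular relation~\cite{BCV}. So the base-$q$ expansions of the points of $\DS(L)$ in a given $q$-adic interval form an $\omega$-regular language. Its probability under uniform digits is rational and computable~\cite{BK}. This gives item~1, and a search over finite unions of $q$-adic intervals gives item~2.

Now let $p\ge2$. By \cref{thm:growth}, no component has growth rate $\beta$. Call a component \emph{thick} if its growth rate exceeds $\beta$. The sums of the infinite paths inside any other component are covered by $v_n$ intervals of length $2W\lambda^n$, so they form a null set. Hence the accepting runs that end in such components contribute only a null set to $\DS(L)$. If no component is thick, we output $U=\emptyset$.

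Otherwise, choose an accepting state $s$ in each thick component. By \cref{thm:growth} there is a free set $\Gamma$ of more than $\beta^N$ loops of length $N$ at $s$, and the proof of that theorem shows how to find one. Consider the source with discount factor $\lambda^N$, uniform letters from $\Gamma$, value map $\DS$ and constant observation. Its entropy rate is $\log|\Gamma|>N\chi$. \Cref{thm:density} gives a density $f_s$ that we can compute in $L^1$. We take $f_s$ to vanish outside the compact set $\DS(\Gamma^\omega)$. Let
\[
F=\bigcup_\pi\bigl(\DS(\pi)+\lambda^{|\pi|}\{f_{s(\pi)}>0\}\bigr),
\]
where $\pi$ ranges over the finite paths from the initial state to a chosen state $s(\pi)$. Then $F\subseteq\DS(L)$ and $\Leb(F)>0$. This proves the criterion and item~1.

For item~2, delete the states from which no thick component is reachable. Let $K_n$ be the union of the intervals $\DS(\pi)+\lambda^n[-W,W]$ over the remaining initial paths $\pi$ of length $n$. These sets decrease to a compact set $K\supseteq F$, and $\DS(L)\setminus K$ is null.

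We claim that $K\setminus F$ is null. Let $x\in K$ and $n\ge0$, and take a remaining path $\pi$ of length $n$ with $|x-\DS(\pi)|\le W\lambda^n$. It extends to a chosen state in at most $|S|$ steps. So $F$ has measure at least $c\lambda^n$ within distance $2W\lambda^n$ of $x$, with $c>0$ independent of $n$. Thus $x$ is not a density point of $K\setminus F$, and the Lebesgue density theorem gives the claim.

Consequently $F$, $K$ and $\DS(L)$ agree up to null sets. Put
\[
g_n(x)=\sum_{|\pi|\le n}f_{s(\pi)}\bigl(\beta^{|\pi|}(x-\DS(\pi))\bigr),
\]
with $\pi$ as in the definition of $F$. The numbers $\int\min(1,ng_n)$ are computable to any precision and increase to $\Leb(F)$. The numbers $\Leb(K_n)$ decrease to the same limit. We search for an $n$ at which the difference is certified to be less than $\varepsilon$, and output $U=K_n$.
\end{proof}

\subsection{Growth rates are algebraic integers}

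\begin{proof}[Proof of \cref{thm:growth}]
Bertrand et al.~\cite{BGRRV} construct a deterministic automaton for the words that have a given rational sum and finitely many distinct suffix sums. Its states record the required suffix sum. Use it with alphabet $\Sigma-\Sigma$ and target $0$. Two finite words $u,u'$ of equal length have equal sums if and only if $(u-u')0^\omega$ is accepted, that is, if and only if the run on $u-u'$ ends in state $0$. So this relation is regular.

Consider the labels of finite paths that are lexicographically least among the labels with the same length and sum. They form an effectively regular language with $v_n$ words of length $n$. Hence $\rho$ is the spectral radius of the integer transition matrix of a trim deterministic automaton for this language.

At least $v_n/|S|^2$ paths of length $n$ with distinct sums share both endpoints. Fixed connecting paths turn them into loops at $s$ with distinct sums and a common length $N\le n+2|S|$. The integers $e(\pi)=q^{N-1}\DS(\pi)$ lie in $[-Wq^N,Wq^N]$. So we can keep at least $\rho^n/(|S|^2(2W+1))$ loops whose integers are distinct modulo $q^N$. For large $n$ this exceeds $\gamma^N$. The resulting set is free, because
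\[
q^{Nm-1}\DS(\pi_0\cdots\pi_{m-1})\equiv p^{N(m-1)}e(\pi_{m-1})\pmod{q^N}.
\]
Indeed, the sum determines the last loop, and then the others by induction.
\end{proof}

\subsection{Supercritical sources have computable densities}

We prove \cref{thm:density} by bounding the oscillation of $\nu_\N$ at scale $\lambda^n$. \Cref{lem:weak} gives a bound $n^{-\kappa}$, where $\kappa$ may be too small for summability. \Cref{lem:entropy,lem:sparse} deduce that the measure rarely concentrates on small parts of short intervals. This lets us work locally in $L^2$, where an arithmetic estimate (\cref{lem:breaks}) improves the bound to $n^{-2}$.

\paragraph*{Notation and conventions}
In this subsection, $c,C,\kappa,\dots$ are positive constants that can be computed from the source and a margin $\varepsilon_0$. The values of $c$ and $C$ may change between occurrences.

Write $\hat\sigma(\xi)=\int e^{-2\pi i\xi x}d\sigma(x)$. Fix an explicit function $\Phi$ whose Fourier transform is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-\beta,\beta]$. Put $\Phi_n(x)=\beta^n\Phi(\beta^nx)$ and $\Psi_n=\Phi_n-\Phi_{n-1}$. Then $\hat\Psi_n$ is supported in the \emph{$n$-th band} $\beta^{n-1}\le|\xi|\le\beta^{n+1}$. Convolution with a probability measure does not increase $L^1$ norms, so $\|\nu_I*\Psi_n\|_1$ does not increase when $I$ grows.

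Let $\sigma$ be a positive measure supported in an interval of length $u\lambda^n$, and let $v\ge1$. Apply Cauchy--Schwarz within distance $v\lambda^n$ of that interval, and use the decay of $\Psi_0$ elsewhere. This gives
\begin{equation}\label{eq:local}
\|\sigma*\Psi_n\|_1\le\bigl((u+2v)\lambda^n\bigr)^{1/2}\|\sigma*\Psi_n\|_2+C\sigma(\R)/v.
\end{equation}

\paragraph*{Polynomial decay}

\begin{lemma}\label{lem:weak}
For a supercritical source there is $\kappa\in(0,1)$ such that, for all integers $n>b\ge0$,
\[
\E\|\nu_{[0,n-b)}*\Psi_n\|_1\le C_b\,n^{-\kappa}.
\]
\end{lemma}

\begin{proof}
A \emph{pair} is a measure $(\delta_x+\delta_y)/2$, and its \emph{gap} is $|x-y|$. For a finitely supported probability measure $\nu$ and $0<\eta\le1/2$, let $m_j(\nu)$ be the largest mass of a measure $\nu'\le\nu$ that is a nonnegative combination of pairs with gaps in $[\eta2^{-j},2^{-j}]$. Let $e_j(\nu)$ be the average of $H(Y+\tau;2^{-j-1})-H(Y+\tau;2^{-j})$ over $\tau\in[0,1]$, where $Y$ has law $\nu$. We first show that, for $j\ge0$,
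\begin{equation}\label{eq:pairs}
e_j(\nu)\le3\sqrt{m_j(\nu)}+2\eta.
\end{equation}
For a maximal $\nu'$, no two atoms of $\nu-\nu'$ have distance in $[\eta2^{-j},2^{-j}]$. These atoms therefore form clusters of diameter less than $\eta2^{-j}$, at mutual distances greater than $2^{-j}$. A cell of length $2^{-j}$ meets at most one cluster. A cluster is cut by the randomly shifted finer partition with probability at most $2\eta$. Reveal whether $Y$ was drawn from $\nu'$. This costs entropy at most $2\sqrt{m_j}$, after which the two cases contribute at most $m_j$ and $2\eta$. This proves~\eqref{eq:pairs}.

Take $\nu=\nu_{[0,L)}$ for a large integer $L$. Its atoms are at least $cq^{-L}$ apart. So its expected entropy at scale $2^{-j}$ is at least $hL$ once $j\ge CL$. For $j_0=\lceil(\chi+\varepsilon_0/2)L/\log2\rceil$, its entropy at scale $2^{-j_0}$ is at most $(\chi+\varepsilon_0/2)L+C$. Hence there are constants $\eta,L_0$ such that, for each $L\ge L_0$, some $j\in[j_0,CL]$ has $\E e_j(\nu)\ge4\eta$. By~\eqref{eq:pairs}, $\E m_j(\nu)\ge\eta^2/3$.

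Let $k$ be the integer with $\lambda^{k+2}/2<2^{-j}\le\lambda^{k+1}/2$. After enlarging $L_0$, we have $(1+c)L\le k\le CL$. For $n\ge CL$, consider the block
\[
I_L=[n-k,n-k+L)\subseteq[n-CL,n-cL).
\]
The measure $\nu_{I_L}$ is distributed as $\nu$ scaled by $\lambda^{n-k}$. So an expected mass of at least $\eta^2/3$ of it consists of pairs with gaps in $[\eta\lambda^{n+2}/2,\lambda^{n+1}/2]$. On the $n$-th band, the Fourier transform of such a pair has modulus at most $\vartheta=\cos(\pi\eta\lambda^3/2)<1$.

Let $L$ run through a geometric progression with a large constant ratio. We obtain at least $c\log n-C_b$ disjoint blocks in $[0,n-b)$. For each block, independently, select one of its pairs or its remaining part, with probability equal to its mass. The number $Z$ of selected pairs is a sum of independent indicators with means at least $\eta^2/3$.

The convolution $\sigma$ of the selected pairs is supported in an interval of length $Z\lambda^n$. By Plancherel's theorem, $\|\sigma*\Psi_n\|_2\le C\vartheta^Z\beta^{n/2}$. So~\eqref{eq:local} with $v=\vartheta^{-Z}$ gives $\|\sigma*\Psi_n\|_1\le C\vartheta^{Z/2}$. The measure $\nu_{[0,n-b)}$ is an average, over the selections, of convolutions of $\sigma$ with probability measures. Therefore
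\[
\E\|\nu_{[0,n-b)}*\Psi_n\|_1\le C\,\E\vartheta^{Z/2}\le C_bn^{-\kappa}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entropy}
For a supercritical source there is an integer $k_0$ such that, for all integers $\ell\ge1$ and $J\ge\ell^{k_0}$,
\[
\E H(\nu_{[0,J\ell)};\lambda^{J\ell})\ge J\ell\chi-CJ.
\]
\end{lemma}

\begin{proof}
Put $\nu=\nu_{[0,J\ell)}$ and $M=\lfloor\beta^\ell\rfloor$. Fix a Schwartz probability density $\varphi$ with $\hat\varphi$ supported in $[-1,1]$, and put $\varphi_n(x)=\beta^n\varphi(\beta^nx)$. Let $n=j\ell$ with $2\le j\le J$. Since $\varphi_n=\varphi_n*\Phi_n$, the density $g=\nu*\varphi_n$ satisfies
\[
g=g*\Phi_{n-2\ell}+\sum_{n-2\ell<i\le n}g*\Psi_i.
\]
The derivative of the first term has $L^1$ norm at most $C\beta^{n-2\ell}$. So the $L^1$ distance between $g$ and its average over cells of length $M\lambda^n$ is at most
\[
\varepsilon_j=C\lambda^\ell+2\sum_{n-2\ell<i\le n}\|\nu*\Psi_i\|_1.
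\]
Applying \cref{prop:entropy}(3) in each cell gives $H(g;\lambda^n)-H(g;M\lambda^n)\ge(1-\varepsilon_j)\log M-\log2$. By \cref{prop:entropy}(1),
\[
H(\nu;\lambda^{j\ell})-H(\nu;\lambda^{(j-1)\ell})\ge\ell\chi-C\ell\varepsilon_j-C.
\]
Sum over $j$ and apply \cref{lem:weak}. The expected entropy is at least $J\ell\chi-C(\ell+J+\ell(J\ell)^{1-\kappa})$. For $J\ge\ell^{2/\kappa}$, each of the three error terms is at most $J$.
\end{proof}

\paragraph*{Sparse sets have small probability}
A set $B\subseteq\R$ is \emph{$(n,\ell,s)$-sparse} if its intersection with every interval of length $\lambda^{n-\ell}$ can be covered by at most $e^{-s}\beta^\ell$ intervals of length $\lambda^n$. Entropy alone suggests a bound of order $1/s$ for the probability of such a set. We need an exponential bound.

\begin{lemma}\label{lem:sparse}
For a supercritical source there is an integer $k_1$ with the following property. Let $\ell\ge1$ and $n\ge\ell^{k_1}$. Let $B(\omega)$ be an $(n,\ell,s)$-sparse set that depends on the first $n$ observations. Then
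\[
\Pr\bigl(X_{[0,n)}\in B(\omega)\bigr)\le Ce^{-cs}.
\]
\end{lemma}

The idea is to copy the event to $J$ disjoint ranges of scales. We then force all the copies to occur, in $J$ sequences that share most of their letters. The sum of the shared letters is thereby confined to a very small set, which \cref{lem:entropy} does not allow.

\begin{proof}
Fix a rational $\delta\in(0,1)$ with $(1-\delta)\log|\Gamma|\le\varepsilon_0/2$. The \emph{thinned} source keeps each letter with probability $\delta$. Otherwise it replaces the letter by a blank, which has value $0$ and its own observation. The erased letters carry entropy at most $(1-\delta)\log|\Gamma|$ per step, so the thinned source has margin $\varepsilon_0/2$. Let $k_0$ be its constant in \cref{lem:entropy}. Put $k_1=k_0+1$, $J=\ell^{k_0}$ and $m=J\ell\le n$.

We may assume that the probability in question is $e^{-D}>0$. We must show that $s\le C(D+1)$.

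\proofsubparagraph*{Copies of the event.}
For $a\in\Gamma^m$ and $R\subseteq[0,m)$, write $X_R(a)=\sum_{i\in R}z(a_i)\lambda^i$. Let $1\le j\le J$. Fix the first $n-j\ell$ letters so that the conditional probability of the event is at least $e^{-D}$. Subtract their contribution and scale by $\beta^{n-j\ell}$. This gives a $(j\ell,\ell,s)$-sparse set that contains $X_{[0,j\ell)}$ with probability at least $e^{-D}$. Enlarge it by $C\lambda^{j\ell}$ to allow for later letters. We obtain $(j\ell,\ell,s-C)$-sparse sets $B_j(o(a))$ such that
\[
A_j=\{a\in\Gamma^m\mid X_{[0,m)}(a)\in B_j(o(a))\}
\]
has probability at least $e^{-D}$. Let $Q_j$ be $P^m$ conditioned on $A_j$. Then $\KL(Q_j\|P^m)\le D$.

\proofsubparagraph*{The coupling.}
Let $y\in\Gamma^m$ have law $P^m$. Let $R\subseteq[0,m)$ contain each index with probability $\delta$, independently of each other and of $y$. We generate sequences $a^1,\dots,a^J$ position by position. At position $i$, let $Q_{j,i}$ be the law of the next letter under $Q_j$, given $a^j_0,\dots,a^j_{i-1}$. Call $i$ \emph{regular} if $Q_{j,i}\ge\delta P$ for every $j$.
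\begin{itemize}
\item If $i$ is regular and $i\in R$, set $a^j_i=y_i$ for all $j$.
\item If $i$ is regular and $i\notin R$, draw the $a_i^j$ independently from $(Q_{j,i}-\delta P)/(1-\delta)$.
\item If $i$ is irregular, draw the $a^j_i$ independently from $Q_{j,i}$.
\end{itemize}
Given the past, $a_i^j$ has law $Q_{j,i}$. So $a^j$ has law $Q_j$, and the chain rule gives
\begin{equation}\label{eq:budget}
\sum_{i,j}\E\,\KL(Q_{j,i}\|P)\le JD.
\end{equation}

Let $R'$ be the set of regular positions in $R$, and let $\mathbf Q$ be the law of $(R',a^1,\dots,a^J)$. We compare it with a law $\mathbf P$ under which positions are independent. Under $\mathbf P$, a position belongs to $R'$ with probability $\delta$. In that case the $J$ letters equal one sample from $P$. Otherwise they are $J$ independent samples from $P$.

In the chain rule for $\KL(\mathbf Q\|\mathbf P)$, a regular position contributes
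\[
(1-\delta)\sum_j\KL\Bigl(\frac{Q_{j,i}-\delta P}{1-\delta}\Bigm\|P\Bigr)\le C\sum_j\KL(Q_{j,i}\|P),
\]
by \cref{prop:entropy}(4). An irregular position contributes $\log\frac1{1-\delta}+\sum_j\KL(Q_{j,i}\|P)$. At such a position, some $j$ has $\|Q_{j,i}-P\|_1\ge(1-\delta)\min P$, and hence $\KL(Q_{j,i}\|P)\ge c$. With~\eqref{eq:budget}, this gives
\begin{equation}\label{eq:cost}
\KL(\mathbf Q\|\mathbf P)+\E|R\setminus R'|\le CJD.
\end{equation}

\proofsubparagraph*{The sum of the shared letters.}
For $I\subseteq[0,m)$ and $a\in\Gamma^m$, define
\[
w(I,a)=\Pr\bigl(|X_I(a')-X_I(a)|\le\lambda^m\bigm|o(a')=o(a)\bigr),\qquad a'\sim P^m.
\]
This depends only on the letters of $a$ in $I$. By requiring $a'$ to agree with $y$ on $R\setminus R'$, we get
\begin{equation}\label{eq:lipschitz}
w(R,y)\ge(\min P)^{|R\setminus R'|}\,w(R',y)=(\min P)^{|R\setminus R'|}\,w(R',a^1).
\end{equation}
The pair $(R,y|_R)$ is a sample of the thinned source. A ball of radius $\lambda^m$ is contained in three consecutive cells of length $\lambda^m$. So, by Jensen's inequality, $\E[-\log w(R,y)]$ is at least the expected entropy of that source at scale $\lambda^m$, minus $\log3$. \Cref{lem:entropy}, \eqref{eq:cost} and~\eqref{eq:lipschitz} now yield
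\begin{equation}\label{eq:lower}
\E_{\mathbf Q}[-\log w(R',a^1)]\ge m\chi-CJ-CJD.
\end{equation}

For an upper bound, let $A$ be the event that $a^j\in A_j$ for all $j$. Under $\mathbf P$, condition on $R'$, on all letters outside $R'$, and on the observations in $R'$. This fixes the set
\[
G=[-C,C]\cap\bigcap_{j=1}^J\bigl(B_j(o(a^j))-X_{[0,m)\setminus R'}(a^j)\bigr),
\]
and $A$ implies $X_{R'}(a^1)\in G$. Using sparseness for $j=1,\dots,J$ in turn, we cover $G$ by $C(Ce^{-s}\beta^\ell)^J$ intervals of length $\lambda^m$. When $X_{R'}(a^1)$ lies in one of them, $w(R',a^1)$ is at least the conditional probability of that interval. Hence
\[
\E_{\mathbf P}\bigl[\mathbf 1_A/w(R',a^1)\bigr]\le C(Ce^{-s}\beta^\ell)^J.
\]
Since $\mathbf Q(A)=1$, \cref{prop:entropy}(5) and~\eqref{eq:cost} give
\[
\E_{\mathbf Q}[-\log w(R',a^1)]\le CJD+m\chi-Js+CJ.
\]
Comparing this with~\eqref{eq:lower} gives $s\le C(D+1)$.
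\end{proof}

\paragraph*{Summable decay}
The last ingredient is proved in Appendix~\ref{app}. The Subspace Theorem does not locate its exceptional solutions, but it bounds their number, and this is enough to make the constant computable.

\begin{lemma}\label{lem:breaks}
Let $p\ge2$. Given rationals $\alpha>0$ and $0<x_0<x_1$, one can compute $C$ such that, for all $\ell\ge1$ and all real $x$ with $x_0\le|x|\le x_1$,
\[
\sum_{d=1}^{\ell}\|x\beta^d\|^2\ge\alpha\log\ell-C.
\]
\end{lemma}

\begin{proof}[Proof of \cref{thm:density}]
Choose $N\ge2$ with $N\varepsilon_0\ge2\log|\Gamma|$. Separate the positions divisible by $N$ from the others, and group the others into blocks of $N-1$. This writes $\nu_\N=\nu'_\N*\nu''_\N$ for two independent sources with discount factor $\lambda^N$. The first consists of the blocks. Its entropy rate is at least $Nh-\log|\Gamma|$, so it has margin $N\varepsilon_0/2$. The second has the original letters. As $h>0$, two of these have the same observation and values differing by some $\zeta\ne0$. From now on, $\lambda,\beta,\Phi_n,\Psi_n$ refer to the new discount factor.

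Let $k_1$ be the constant of \cref{lem:sparse} for the first source. For $n\ge1$, put
\[
\ell=\lfloor n^{1/k_1}\rfloor,\qquad M=\lceil\beta^\ell\rceil,\qquad\nu=\nu'_{[0,n)},\qquad\sigma=\nu''_{[n-\ell,n)}.
\]
Fix a large $\alpha$, and put $s=\alpha\log\ell$. For $\xi$ in the $n$-th band, independence and \cref{lem:breaks} give
\begin{equation}\label{eq:fourier}
\E|\hat\sigma(\xi)|^2\le\prod_{d=1}^\ell\bigl(1-c\|\zeta\xi\lambda^n\beta^d\|^2\bigr)\le C_\alpha\ell^{-2\alpha}.
\end{equation}

Partition $\R$ into large cells $V$ of length $M\lambda^n$, each made of $M$ small cells. A small cell in $V$ is \emph{heavy} if its $\nu$-mass exceeds $e^s\nu(V)/M$. Each large cell has at most $e^{-s}M$ heavy cells, so their union is $(n,\ell,s-C)$-sparse. By \cref{lem:sparse}, its expected mass is at most $Ce^{-cs}$.

Let $\nu^V$ be the restriction of $\nu$ to the cells of $V$ that are not heavy. Then
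\[
\|\nu^V*\Psi_n\|_2^2\le\|\nu^V*\Psi_n\|_\infty\|\nu^V*\Psi_n\|_1\le C\beta^ne^s\nu(V)^2/M.
\]
By Plancherel's theorem and~\eqref{eq:fourier}, convolving with $\sigma$ multiplies this bound by $C_\alpha\ell^{-2\alpha}$, in expectation over $\sigma$. The measure $\nu^V*\sigma$ is supported in an interval of length $CM\lambda^n$. So~\eqref{eq:local} with $v=M$ gives
\[
\E_\sigma\|\nu^V*\sigma*\Psi_n\|_1\le C_\alpha\,\nu(V)\bigl(e^{s/2}\ell^{-\alpha}+1/M\bigr).
\]
Sum over $V$ and add the heavy cells. For a sufficiently large computable $\alpha$, we obtain
\[
\E\|\nu_\N*\Psi_n\|_1\le\E\|\nu*\sigma*\Psi_n\|_1\le C_\alpha\bigl(\ell^{-c\alpha}+\ell^{-\alpha/2}+\lambda^\ell\bigr)\le Cn^{-2}.
\]
Almost surely, then, $\nu_\N*\Phi_n$ converges in $L^1$. It also converges weakly to $\nu_\N$, which is therefore absolutely continuous.

Averaging over $\omega$ shows that $X_\N$ has a density $f$ with $\|f-f*\Phi_n\|_1\le C/n$. Replacing the law of $X_\N$ in $f*\Phi_n$ by that of a partial sum with uniform error $r$ changes the result by at most $C\beta^nr$ in $L^1$. This computes $f$.
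\end{proof}

\section{Rational targets and Markov chains}

\subsection{Deciding most rational targets}
Here $L=\Sigma^\omega$, and $\rho$ is the growth rate of the one-state graph. The \emph{remainder} of $t$ after a word $u$ of length $n$ is $\beta^n(t-\DS(u))$. A nondegenerate closed rational interval $I$ is \emph{recurrent} if
\[
I\subseteq\bigcup_{u\in\Sigma^n}(\DS(u)+\lambda^nI)\qquad\text{for some }n\ge1.
\]
This is a simple instance of the recurrent compact sets of Moreira and Yoccoz~\cite{MY}. The inclusion is decidable for each $n$. Iterating it shows that every point of $I$ is achievable.

\begin{lemma}\label{lem:recurrent}
If $\rho>\beta^2$, there is a recurrent interval.
\end{lemma}

\begin{proof}
First consider any supercritical source with constant observation and density $f$. We claim that, for each $\varepsilon>0$, the part of $\{f>0\}$ farther than $\varepsilon\lambda^m$ from the support of $\nu_{[0,m)}$ has measure tending to $0$ as $m\to\infty$.

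For fixed $b'$, the function $\nu_{[0,m)}*\Phi_{m-b'}$ is within $C\lambda^{b'}$ in $L^1$ of $f*\Phi_{m-b'}$, which tends to $f$. By \cref{lem:weak}, $\nu_{[0,m)}*\Psi_{m+i}\to0$ for each fixed $i\in\Z$. Since $b'$ is arbitrary, $\nu_{[0,m)}*\Phi_{m+b}\to f$ for each fixed $b$. Let $g_m$ be the uniform density on $[-\varepsilon\lambda^m,\varepsilon\lambda^m]$. As $b\to\infty$, we have $\|g_m-g_m*\Phi_{m+b}\|_1\to0$ uniformly in $m$. So $\nu_{[0,m)}*g_m\to f$ in $L^1$, which implies the claim.

By \cref{thm:growth} there is a free set $\Gamma\subseteq\Sigma^N$ with $|\Gamma|>\beta^{2N}$. The source with uniform letters from $\Gamma$, value map $\DS$ and discount factor $\lambda^{2N}$ is supercritical. Let $f$ be its density and $Y_m$ its set of $m$-step sums. Interleaving two sequences of letters shows that $Y_m+\lambda^NY_m\subseteq\DS(\Sigma^n)$ for $n=2Nm$.

Take a density point $x_0$ of $\{f>0\}$. Choose intervals $I_1,I_2$ of a common radius $r$, centred at $x_0$ and $\lambda^Nx_0$, such that $\{f>0\}$ and $\lambda^N\{f>0\}$ respectively fill $99\%$ of them. Put $x_1=(1+\lambda^N)x_0$. Choose a rational interval $I=[y-2\varepsilon,y+2\varepsilon]\subseteq[x_1-r/2,x_1+r/2]$.

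For large $m$, the $\varepsilon\lambda^n$-neighbourhoods of $Y_m$ and $\lambda^NY_m$ fill $90\%$ of $I_1$ and $I_2$. If $|x-x_1|\le r$, the interval $I_1\cap(x-I_2)$ has length at least $r$, while the two unfilled parts have total measure at most $0.4r$. So $x$ is within $2\varepsilon\lambda^n$ of $\DS(\Sigma^n)$. For large $m$ this applies to $x=t-\lambda^ny$ for every $t\in I$. Hence $I$ is recurrent.
\end{proof}

\begin{theorem}\label{thm:rational}
There is a partial algorithm for \TDS whose answers are always correct and which has the following property. Fix $\Sigma$ and a rational $\lambda$ with $\rho<1/\lambda$ or $\rho>1/\lambda^2$. There are $c,C>0$ such that, for every $B\ge2$, it halts within time $B^C$ on all but $CB^{2-c}$ of the $\Theta(B^2)$ rationals in $[-W,W]$ with denominator at most $B$.
\end{theorem}

\begin{proof}
At stage $n$, run $n$ steps of a search for a recurrent interval $I$, and compute the remainders of $t$ after all words of length at most $n$. Answer \emph{no} if no remainder at depth $n$ lies in $[-W,W]$. Answer \emph{yes} if $I$ has been found and contains a remainder. Both answers are correct.

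Let $Z_n\subseteq[-W,W]$ be the set of reals that are undecided after stage $n$. We claim that $Z_n$ is covered by $C\beta^{(1-c)n}$ intervals of length $\lambda^n$. If $\rho<\beta$, this follows from the definition of $\rho$.

Suppose that $\rho>\beta^2$. By \cref{lem:recurrent}, $I$ has been found once $n$ is large. Let $t\in Z_n$ and $i\le n$. Some $u\in\Sigma^i$ has $|t-\DS(u)|\le W\lambda^i$. The interval $\DS(u)+\lambda^iI$ lies within $2W\lambda^i$ of $t$ and misses $Z_n$. Hence there is a constant $M$ such that, whenever an interval of length between $C\lambda^n$ and $1$ is cut into $M$ equal parts, one part misses $Z_n$. Iterating this proves the claim.

Distinct rationals with denominators at most $B$ are at least $B^{-2}$ apart. Take the least $n$ with $\lambda^n<B^{-2}$. Then $Z_n$ contains at most $CB^{2-2c}$ of them, and the first $n$ stages take time polynomial in $B$.
\end{proof}

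\subparagraph*{Remark}
The sum of an eventually periodic word has a denominator dividing some $q^i(q^j-p^j)$, which is coprime to $p$. A positive proportion of the rationals in $I$ have denominator divisible by $p$. The algorithm accepts them, although none has an eventually periodic solution.

\subsection{Densities of discounted sums in Markov chains}
Consider a strongly connected finite Markov chain with state set $S$, rational transition probabilities, and transitions labelled by $\Sigma$. Let $Y_n$ be the discounted sum of its first $n$ labels, and let $Y=\lim Y_n$. Under the stationary distribution, $H(Y_n)$ is subadditive, so $h_*=\lim H(Y_n)/n$ exists.

\begin{theorem}\label{thm:markov}
Let $\lambda$ be rational with $1/\lambda$ not an integer. From every state of a strongly connected finite Markov chain, the law of $Y$ is absolutely continuous if $h_*>\log(1/\lambda)$, and singular if $h_*\le\log(1/\lambda)$.
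\end{theorem}

For a general finite chain, it follows that the absolutely continuous part of the law has mass equal to the probability of reaching a bottom strongly connected component with $h_*>\log(1/\lambda)$.

\begin{proof}
The laws of $Y$ from the different states are the unique probability measures that satisfy the one-step equations. Their absolutely continuous parts satisfy the same equations. The masses of these parts are harmonic for the chain, hence equal, and by uniqueness they are all $0$ or all $1$. So it suffices to show that absolute continuity is equivalent to $h_*>\chi$, and we may choose the initial distribution.

\proofsubparagraph*{Sufficiency.}
Let $h_*>\chi$. Let $\mu$ be the stationary distribution conditioned on one cyclic class. The different classes differ by a bounded shift of time, so $H(Y_n)\ge nh_*-O(1)$ also when the chain starts from $\mu$. Fix a rational $\delta\in(0,1)$. Choose a multiple $N_0$ of the period such that, from each state of the class, the distribution after $N_0$ steps is at least $\delta\mu$. Let $N$ be another multiple of the period.

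Generate the chain, started from $\mu$, in rounds of length $N_0+N$. With probability $\delta$, draw an independent path $a_i$ of length $N$ started from $\mu$, and use it for the last $N$ steps of round $i$. Otherwise let $a_i$ be a blank, draw the state after $N_0$ steps from the normalized residual distribution, and continue as the chain does. In both cases, fill in the first $N_0$ steps conditionally on their endpoints.

The $a_i$ form a source with discount factor $\lambda^{N_0+N}$. A path has value $\lambda^{N_0}\DS(a_i)$, and its observation is its pair of endpoints. A blank has value $0$ and its own observation. Given $\omega$, the rest of the run is independent of the $a_i$. Bounding the entropy of $\omega$ and of the rest of the run shows that the source has entropy rate at least
\[
(N_0+N)h_*-\log(|S|^2+1)-(N_0+(1-\delta)N)\log|S|.
\]
For $\delta$ close to $1$ and then $N$ large, this exceeds $(N_0+N)\chi$. Given $\omega$, the law of $Y$ has $\nu_\N$ as a convolution factor. It is therefore absolutely continuous by \cref{thm:density}.

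\proofsubparagraph*{Necessity.}
Suppose that $Y$ has a density $f_s$ from each state $s$. Start the chain from a stationary state $s_0$. Let $Z_n$ be the class of $Y_n$ in $\Z[1/q]/p^n\Z[1/q]$. Then $Z_{n+k}$ determines $Z_n$. Given the first $n$ steps, $(Z_{n+k},Y)$ carries the same information as $(Z_k,Y)$ does for the shifted path. By the chain rule,
\[
H(Z_{mk}\mid Y)\ge m\,H(Z_k\mid Y,s_0).
\]
Also $|Y-Y_n|\le W\lambda^n$. So the mutual information of $Y_n$ and $Y$ is at least $H(Y;\lambda^n)-O(1)$, which is $n\chi-o(n)$ by \cref{prop:entropy}(2). It follows that
\[
h_*\ge\chi+H(Z_k\mid Y,s_0)/k\qquad\text{for every }k\ge1.
\]

Assume that $h_*\le\chi$. Then every $Z_n$ is almost surely a function of $(Y,s_0)$. Fix $s_0$. For each possible value $y$ of $Y_n$, choose a path with that sum, let $s$ be its last state, and put $E_y=y+\lambda^n\{f_s>0\}$. Up to null sets, these are subsets of $[-W,W]$, each of measure at least $c\lambda^n$.

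If $E_y\cap E_{y'}$ has positive measure, then $y-y'\in p^n\Z[1/q]$ and $|y-y'|\le2W\lambda^n$. Since $q^n(y-y')\in\Z$, the number $\beta^n(y-y')$ is an integer in $[-2W,2W]$. So almost every point lies in at most $4W+1$ of the sets $E_y$. Hence $v_n\le C\beta^n$ for the graph of the chain. By \cref{thm:growth} its growth rate is not $\beta$, so it is smaller. Then $Y$ takes its values in a null set, a contradiction.
\end{proof}

\section{Conclusion}
We have shown that the set of achievable targets is computable up to arbitrarily small measure, for every rational discount factor and every $\omega$-regular constraint. We have not analysed the complexity of this algorithm.

Two obstacles separate these results from \TDS itself. First, we do not know whether a recurrent interval exists whenever $\rho>1/\lambda$. A positive answer would extend \cref{thm:rational} to every non-integer $1/\lambda$. It needs more than \cref{thm:main}, since self-similar sets of positive measure can have empty interior~\cite{CJPPS}. Second, \cref{thm:rational} leaves a closed set of dimension less than one, and deciding which rationals lie in such a set is the arithmetic difficulty identified in~\cite{BHO}.

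\begin{thebibliography}{99}
\bibitem{BK} C.~Baier and J.-P.~Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{BCV} S.~Bansal, S.~Chaudhuri and M.~Y.~Vardi. Comparator automata in quantitative verification. \emph{Log. Methods Comput. Sci.} 18(3), 2022.
\bibitem{BGRRV} N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin and M.~Y.~Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.
\bibitem{BHO} U.~Boker, T.~A.~Henzinger and J.~Otop. The target discounted-sum problem. In \emph{LICS}, 2015.
\bibitem{BE} Y.~Bugeaud and J.-H.~Evertse. On two notions of complexity of algebraic numbers. \emph{Acta Arith.} 133, 2008.
\bibitem{CFMZ1} G.~Cheng, X.~Fang, X.~Ma and H.~Zhang. Absolute continuity and sharp $L^r$ thresholds for rational Bernoulli convolutions. arXiv:2612.33422, 2026.
\bibitem{CFMZ2} G.~Cheng, X.~Fang, X.~Ma and H.~Zhang. Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case. arXiv:2612.39357, 2026.
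\bibitem{CZ} P.~Corvaja and U.~Zannier. Some new applications of the Subspace Theorem. \emph{Compositio Math.} 131, 2002.
\bibitem{CJPPS} M.~Cs\"ornyei, T.~Jordan, M.~Pollicott, D.~Preiss and B.~Solomyak. Positive-measure self-similar sets without interior. \emph{Ergodic Theory Dynam. Systems} 26, 2006.
\bibitem{Eve} J.-H.~Evertse. An improvement of the quantitative Subspace theorem. \emph{Compositio Math.} 101, 1996.
\bibitem{Gar} A.~M.~Garsia. Entropy and singularity of infinite convolutions. \emph{Pacific J. Math.} 13, 1963.
\bibitem{Hoc} M.~Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.} 180, 2014.
\bibitem{KSS} M.~Keane, M.~Smorodinsky and B.~Solomyak. On the morphology of $\gamma$-expansions with deleted digits. \emph{Trans. Amer. Math. Soc.} 347, 1995.
\bibitem{Kit} S.~Kittle. Absolutely continuous self-similar measures with exponential separation. arXiv:2103.12684, 2021.
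\bibitem{KK} S.~Kittle and C.~Kogler. On absolute continuity of inhomogeneous and contracting on average self-similar measures. arXiv:2409.18936, 2024.
\bibitem{Mar} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{MY} C.~G.~Moreira and J.-C.~Yoccoz. Stable intersections of regular Cantor sets with large Hausdorff dimensions. \emph{Ann. of Math.} 154, 2001.
\bibitem{Sam} A.~Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{Shm} P.~Shmerkin. On the exceptional set for absolute continuity of Bernoulli convolutions. \emph{Geom. Funct. Anal.} 24, 2014.
\bibitem{Sol} B.~Solomyak. On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem). \emph{Ann. of Math.} 142, 1995.
\bibitem{Var} P.~P.~Varj\'u. Absolute continuity of Bernoulli convolutions for algebraic parameters. \emph{J. Amer. Math. Soc.} 32, 2019.
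\bibitem{VY} P.~P.~Varj\'u and H.~Yu. Fourier decay of self-similar measures and self-similar sets of uniqueness. arXiv:2004.09358, 2020.
\end{thebibliography}

\appendix
\section{Proof of the arithmetic estimate}\label{app}

For a nonzero $y\in\Q^n$ and a place $v$ of $\Q$, put $|y|_v=\max_i|y_i|_v$. The height $\mathcal H(y)=\prod_v|y|_v$ is the maximum norm of the primitive integer vector proportional to $y$. The height of a linear form is that of its coefficient vector. We use the following case of the quantitative Subspace Theorem. Evertse works with Euclidean norms and gives an explicit bound. Passing to maximum norms only changes $T$.

\begin{theorem}[Evertse~\cite{Eve}]\label{thm:subspace}
Given $n\ge2$, a rational $\delta\in(0,1)$ and a finite set $\mathcal S$ of places of $\Q$ containing $\infty$, one can compute $T$ with the following property. For $v\in\mathcal S$, let $L_{v,1},\dots,L_{v,n}$ be rational linear forms in $n$ variables, with determinant $1$ and heights at most $H_0$. Then the nonzero $y\in\Q^n$ with
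\[
\prod_{v\in\mathcal S}\prod_{i=1}^n\frac{|L_{v,i}(y)|_v}{|y|_v}\le\mathcal H(y)^{-n-\delta}\qquad\text{and}\qquad\mathcal H(y)\ge TH_0
\]
lie in at most $T$ proper subspaces of $\Q^n$.
\end{theorem}

\begin{proof}[Proof of \cref{lem:breaks}]
Fix a prime $r$ dividing $p$ and an integer $R$ with $2^R\ge q^4$. For $a\in\Q^k$, call an integer $u\ge1$ \emph{$a$-bad} if there are integers $M$ and $0\le n_1,\dots,n_k\le Ru$ with
\[
\beta^{u/2}\le|M|\le q^{2u}\qquad\text{and}\qquad\Bigl|M+\sum_{i=1}^ka_i\lambda^{n_i}\Bigr|_r\le2^{-Ru}.
\]

\begin{claim}\label{claim:bad}
For each $k\ge0$, one can compute $N_k$ and $G_k\ge2$ with the following property. For no $a\in\Q^k$ are there $a$-bad integers $u_1,\dots,u_{N_k}$ with $u_1\ge G_k(1+\log\mathcal H(1,a))$ and $u_{j+1}\ge G_ku_j$ for all $j$.
\end{claim}

\begin{claimproof}
For $k=0$ there is no bad integer, since $|M|_r\ge1/|M|>2^{-Ru}$. Let $k\ge1$, and suppose that such a sequence exists. The requirements on $N_k$ and $G_k$ below are all computable lower bounds.

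Associate with $u=u_j$ its vector $y_j=(M,\lambda^{n_1},\dots,\lambda^{n_k})$. Then $\beta^{u/2}\le\mathcal H(y_j)\le q^{2Ru}$. Let $\mathcal S$ consist of $\infty$ and the primes dividing $pq$. Use the coordinate forms $Y_0,\dots,Y_k$ at each place, except that at $r$ we replace $Y_0$ by $Y_0+\sum a_iY_i$. We have $\prod_{v\in\mathcal S}|\lambda|_v=1$ and $\prod_{v\in\mathcal S}|y_j|_v=\mathcal H(y_j)$. Moreover,
\[
\prod_{v\in\mathcal S}\prod_i|L_{v,i}(y_j)|_v\le q^{2u}2^{-Ru}\le2^{-Ru/2}\le\mathcal H(y_j)^{-1/(4q)}.
\]
If $G_k$ is large, \cref{thm:subspace} places all the $y_j$ in $T$ proper subspaces.

Take $N_k=T(k+1)(N_{k-1}+1)$, and pass to a subsequence of length at least $N_k/T$ inside one subspace. Along it, the span of $y_1,\dots,y_j$ grows at most $k$ times. So for some $j$, the next $N_{k-1}$ vectors all lie in this span. By Cramer's rule, the span is annihilated by a nonzero integer vector $(c_0,\dots,c_k)$ whose entries have absolute value at most $\Lambda=k!\,q^{2kRu_j}$.

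If $G_k$ is large, each of these next vectors has $|M|>k\Lambda$, while its other coordinates are at most $1$. So $c_0=0$, and after renumbering, $c_k\ne0$. Using the relation to eliminate $\lambda^{n_k}$, we see that the next $N_{k-1}$ integers are $a'$-bad, where $a'_i=a_i-a_kc_i/c_k$ for $i<k$. Also $\mathcal H(1,a')\le2\Lambda\,\mathcal H(1,a)$. So $1+\log\mathcal H(1,a')\le C_ku_j$, with $C_k$ independent of $G_k$. For $G_k\ge(C_k+1)G_{k-1}$, this contradicts the claim for $k-1$.
\end{claimproof}

Let $M_d$ be an integer nearest to $x\beta^d$, and put $\gamma_d=pM_{d+1}-qM_d$. Then
\[
|\gamma_d|\le q\bigl(\|x\beta^d\|+\|x\beta^{d+1}\|\bigr)\le q.
\]
Call $d$ a \emph{break} if $\gamma_d\ne0$. The number of breaks in $[1,\ell)$ is at most $4q^2\sum_{d=1}^\ell\|x\beta^d\|^2$. Telescoping gives
\[
qM_u+\sum_{u\le d<(R+1)u}\gamma_d\lambda^{d-u}=q\lambda^{Ru}M_{(R+1)u}.
\]
The right side has $r$-adic absolute value at most $2^{-Ru}$. Beyond a bound computable from $x_0$ and $x_1$, we also have $\beta^{u/2}\le|qM_u|\le q^{2u}$. For such $u$, if $[u,(R+1)u)$ contains at most $k$ breaks, then $u$ is $a$-bad for some $a\in\{-q,\dots,q\}^k$.

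Apply \cref{claim:bad} to each of these finitely many $a$. Among the disjoint windows $[(R+1)^j,(R+1)^{j+1})$, all but a computable number $B_k$ contain more than $k$ breaks, and $B_k$ does not depend on $x$. Therefore
\[
4q^2\sum_{d=1}^\ell\|x\beta^d\|^2\ge k\Bigl(\frac{\log\ell}{\log(R+1)}-1-B_k\Bigr).
\]
Choosing $k\ge4q^2\alpha\log(R+1)$ completes the proof.
\end{proof}

\end{document}
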